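# On the failure of quasi-Newton trust region methods when the gradient is Lipschitz continuous only on the level set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell (2010) proves that a wide range of trust region methods find arbitrarily small gradients of an objective function $F$, if $F$ is bounded below, if $\nabla F$ is Lipschitz continuous on the initial level set, and if the model matrices $B_k$ grow at most linearly. To obtain this growth from the symmetric Broyden formula, he extends the Lipschitz condition to the trial points. We show that the extension cannot be omitted. Our methods solve their subproblems exactly and update $B_k$ at rejected points too. For every rule in Powell's range that enlarges small radii by a fixed factor after good boundary steps, and keeps a fixed fraction of the steplength after bad ones, we construct a smooth function of three variables on which the symmetric Broyden method has $\|\nabla F(x_k)\|=1$ for all $k$. The same holds for the safeguarded SR1 method. If the radius is multiplied by $\gamma$ after a success and by $\beta$ otherwise, then the symmetric Broyden method can converge to a nonstationary point from an open set of initial data. This happens in every dimension when $\gamma\beta>1$, and for a strictly convex logarithmic barrier function of one variable when $\gamma\beta\ge1$, which is the exact threshold in one variable. Finally, if the radius is reset after each success, the safeguarded SR1 method can take $\exp(\exp(c\,\varepsilon^{-2}))$ iterations to reduce the gradient norm to $\varepsilon$, while its matrices grow only linearly.

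## 1. Introduction

We study the minimization of a function $F(x)$, $x\in\mathcal R^n$, by methods whose $k$-th iteration obtains a trial step $s_k$ from the model

$$Q_k(s)=F(x_k)+s^Tg_k+\tfrac12 s^TB_ks,\qquad \|s\|\le\Delta_k. \tag{1.1}$$

Here $g_k=\nabla F(x_k)$, the matrix $B_k$ is symmetric, and all norms are Euclidean. We say that a method *terminates* if, for each $\varepsilon>0$, it achieves $\|g_k\|\le\varepsilon$ for some $k$. Otherwise it *fails*.

Powell (2010) proves termination for a wide range of such methods. He assumes that $F$ is bounded below, that its gradient satisfies

$$\|\nabla F(x)-\nabla F(y)\|\le\Lambda\|x-y\|,\qquad x,y\in\mathcal L=\{x:F(x)\le F(x_1)\}, \tag{1.2}$$

and that there are constants $\lambda$ and $\mu$ such that

$$\|B_k\|\le\lambda+\mu k,\qquad k=1,2,3,\ldots. \tag{1.3}$$

He points out two benefits of these assumptions. Condition (1.2) concerns only the level set, so it admits barrier functions and other functions with unbounded second derivatives. Condition (1.3) admits the symmetric Broyden formula. His proof of the second statement, however, enlarges the set in (1.2) to include the rejected trial points.

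We ask whether both benefits are available at once. One might expect so, because a trial point outside $\mathcal L$ causes a reduction in the radius, and because updating removes false curvature along each step. We find that the answer is negative.

Our methods solve the trust region subproblem exactly and update $B_k$ at every trial point where $F$ is finite. They are specified in Section 2. Section 3 shows that the symmetric Broyden method, and the safeguarded SR1 method with safeguard constant at most $1/2$, can fail in three variables under Powell's conditions on $F$. This holds for every "expanding" radius rule, a class that includes the usual textbook rules. In contrast, the symmetric Broyden method terminates if the radius is never increased.

Section 4 gives failures of the symmetric Broyden method on simple functions, from open sets of initial data, when the radius is changed by fixed factors $\gamma$ and $\beta$. They occur in every dimension if $\gamma\beta>1$, and in one variable termination is guaranteed if and only if $\gamma\beta<1$.

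Section 5 addresses the doubly exponential number of iterations that Powell estimates from his proof. Diouane, Habiboullah and Orban (2024) obtain a sharp singly exponential bound under (1.3), for methods whose radius parameter increases by at most a fixed factor. Powell also allows the radius to be reset to a constant. We show that then the doubly exponential number is attained by the safeguarded SR1 method.

Published examples of failure or slowness due to large matrices, such as those of Toint (1988) and Leconte and Orban (2023), prescribe $B_k$ freely, whereas ours are generated by the updating formulae. The cycles of Yuan (1998) and Powell (2010) prevent $\|g_k\|\to0$, but they do not prevent termination. Other related work is mentioned in Section 6.

## 2. The trust region methods under consideration

We call $F$ *admissible* if it is bounded below, satisfies (1.2), and is twice continuously differentiable on an open set that contains $x_1$. If this set is not $\mathcal R^n$, then $F$ must tend to $+\infty$ at its boundary and equal $+\infty$ outside it. A trial point with an infinite value is rejected without changing $B_k$, but none occurs in our examples.

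The step $s_k$ is a global minimizer of (1.1). By Moré and Sorensen (1983), there is a number $\sigma\ge0$ such that

$$(B_k+\sigma I)s_k=-g_k,\qquad \sigma(\Delta_k-\|s_k\|)=0,\qquad B_k+\sigma I\succeq0. \tag{2.1}$$

Hence $g_k\neq0$ implies $s_k^Tg_k<0$, and the usual ratio is

$$\rho_k=\frac{F(x_k)-F(x_k+s_k)}{F(x_k)-Q_k(s_k)}=\frac{2\,[F(x_k)-F(x_k+s_k)]}{-s_k^Tg_k+\sigma\Delta_k^2}. \tag{2.2}$$

The iteration is *successful* if $\rho_k\ge\rho_*$, where $\rho_*\in(0,1)$ is a constant, and then $x_{k+1}=x_k+s_k$. If $\rho_k\le0$, then $x_{k+1}=x_k$. Either choice is allowed in the remaining case.

Powell's conditions on the radius are

$$\begin{aligned}\alpha\|\widehat s_k\|&\le\Delta_{k+1}\le\beta\Delta_k&&\text{if }\rho_k<\rho_*,\\ \|\widehat s_k\|&\le\Delta_{k+1}\le\max[\Delta_*,\gamma\Delta_k]&&\text{if }\rho_k\ge\rho_*,\end{aligned} \tag{2.3}$$

where $\widehat s_k$ is the Cauchy step, $0<\alpha\le\beta<1<\gamma$ and $\Delta_*>0$. We assume them throughout. His theorem implies that these methods terminate if $F$ is admissible and (1.3) holds.

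We call the radius rule *expanding* if, in addition, there are constants $\gamma_0>1$ and $\bar\Delta>0$ such that

$$\begin{aligned}\Delta_{k+1}&\ge\alpha\|s_k\|&&\text{if }\rho_k<0,\\ \Delta_{k+1}&\ge\min[\gamma_0\Delta_k,\bar\Delta]&&\text{if }\rho_k\ge1\text{ and }\|s_k\|=\Delta_k.\end{aligned} \tag{2.4}$$

The rules in Chapter 4 and Section 8.2 of Nocedal and Wright (1999) are expanding. So is the fixed factor rule

$$\Delta_{k+1}=\gamma\Delta_k\ \text{ if }\rho_k\ge\rho_*,\qquad \Delta_{k+1}=\beta\Delta_k\ \text{ otherwise}. \tag{2.5}$$

All remaining freedom, including ties in the subproblem, may be taken up in any way that is determined by the initial data and the values of $F$ and $\nabla F$ calculated so far.

Let $t_k=\nabla F(x_k+s_k)-g_k$, $u_k=s_k/\|s_k\|$ and $P_k=I-u_ku_k^T$. The symmetric Broyden formula is

$$B_{k+1}=P_kB_kP_k+E_k,\qquad E_k=\frac{t_ku_k^T+u_kt_k^T-(t_k^Tu_k)u_ku_k^T}{\|s_k\|}. \tag{2.6}$$

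It gives the only symmetric matrix that satisfies $B_{k+1}s_k=t_k$ and has the same quadratic form as $B_k$ on $u_k^\perp$. We note that $\|E_k\|\le3\|t_k\|/\|s_k\|$.

The safeguarded SR1 formula of Conn, Gould and Toint (1991) employs $r_k=t_k-B_ks_k$. It sets

$$B_{k+1}=B_k+\frac{r_kr_k^T}{r_k^Ts_k}\qquad\text{if }r_k\ne0\text{ and }|r_k^Ts_k|\ge c_1\|r_k\|\|s_k\|, \tag{2.7}$$

and $B_{k+1}=B_k$ otherwise. The constant $c_1$ is tiny in practice, and we assume $0<c_1\le1/2$. When $n=1$, both formulae reduce to $B_{k+1}=t_k/s_k$.

Our first lemma shows what any failure must look like.

**Lemma 1** If the symmetric Broyden method fails on an admissible function, then infinitely many trial points are outside $\mathcal L$, and $\Delta_k$ does not tend to zero. In particular, the method terminates if $\Delta_{k+1}\le\Delta_k$ for all $k$.

**Proof** If the ratios $\|t_k\|/\|s_k\|$ are bounded, then (2.6) implies (1.3), so the method terminates. By (1.2), this is the case when only finitely many trial points are outside $\mathcal L$.

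Suppose that $\Delta_k\to0$. If $x_k=x_1$ for all $k$, then the ratios are bounded by the smoothness of $F$ near $x_1$. Otherwise there is $a>0$ such that $F(x_k)\le F(x_1)-a$ for large $k$.

Now (1.2) shows that a steepest descent move of length $\|\nabla F(x)\|/\Lambda$ from $x\in\mathcal L$ stays in $\mathcal L$ and reduces $F$ by at least $\|\nabla F(x)\|^2/(2\Lambda)$. As $F$ is bounded below, $\|\nabla F\|$ has an upper bound $\Gamma$ on $\mathcal L$. Thus, for large $k$, a step shorter than $a/\Gamma$ cannot leave $\mathcal L$, and again the method terminates.

The last assertion holds because each trial point outside $\mathcal L$ gives $\Delta_{k+1}\le\beta\Delta_k$. $\square$

## 3. The proof of failure for expanding radius rules

Let $n=3$, let $x_1=0$, and let the radius rule be expanding. We supply function values and gradients as the method asks for them, and we fit $F$ to them afterwards, in the manner of Nemirovsky and Yudin (1983).

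Components refer to an orthonormal basis $e_1,e_2,e_3$, and we call $z=e_3^Tx$ the *height* of $x$. A slope $\eta\in(0,1]$ is fixed. Each point is declared to be one of two kinds, $x_1$ being of the first kind.

- At an *inner* point the value is $-\eta z$ and the gradient is $-\eta e_3$.
- At an *outer* point the value is $1$, and we choose the gradient.

Outer points give $\rho_k<0$, so they are rejected. Therefore $g_k=-\eta e_3$ for all $k$, and every step has a positive third component. We have $t_k=0$ at an inner trial point, while $t_k$ is arbitrary at an outer one.

Four lemmas are needed. The first provides $F$, and the other three show how a few outer points give control of $B_k$.

**Lemma 2** Let the inner points satisfy $0\le\eta z\le1$. Let the outer points be distinct, have no accumulation point, and be at distance at least $4\delta>0$ from all inner points. Then the data are interpolated by an infinitely differentiable function $F$ on $\mathcal R^3$ that satisfies $|F|\le2$ and (1.2), where $\Lambda$ depends only on $\delta$.

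**Proof** Fix a smooth function $\phi$ of compact support, with $|\phi|\le2$ and $\phi(\tau)=-\tau$ for $|\tau|\le3/2$. Let $\chi$ be the convolution of the indicator function of the $2\delta$-neighbourhood of the outer points with a mollifier of radius $\delta$. Then $\chi=1$ within distance $\delta$ of each outer point, and $\chi=0$ near each inner point. The second derivatives of

$$F_0(x)=(1-\chi(x))\,\phi(\eta z)+\chi(x)$$

have a bound on $\mathcal R^3$ that depends only on $\delta$.

Take disjoint closed balls of radius less than $\delta$, centred at the outer points. For each ball, add to $F_0$ a smooth function that is supported in the ball, has modulus at most $1/2$, vanishes at the centre, and has the required gradient there. The sum is locally finite, so the resulting $F$ is smooth. We have $F\ge1/2$ on the balls and $F(x_1)=0$. Hence $\nabla F=\nabla F_0$ on $\mathcal L$, which gives (1.2). $\square$

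**Lemma 3** Let $B_k=-Kww^T+C+E$, where $w$ is a unit vector, $C\succeq0$, $Cw=0$ and $K>\|E\|$. Then $\|s_k\|=\Delta_k$, and the sine of the angle between $s_k$ and $w$ is at most $(\|E\|+\Delta_k^{-1})/(K-\|E\|)$.

**Proof** The last part of (2.1) gives $\sigma\ge K-\|E\|>0$, so $\|s_k\|=\Delta_k$. Let $y$ be the projection of $s_k$ on $w^\perp$. Then $(C+\sigma I)y$ is the projection of $-g_k-Es_k$, which implies $\sigma\|y\|\le1+\|E\|\Delta_k$. $\square$

If $e_3^Tw>0$ and this sine is sufficiently small, then $u_k$ is close to $w$ rather than $-w$, because $e_3^Ts_k>0$.

**Lemma 4** Let formula (2.7) be used, let $w$ be a unit vector with $|w^Tu_k|\ge1/2$, let $B^*$ be any symmetric matrix, and let $0<\theta\le1/2$. If the trial points of iterations $k,\ldots,k+7$ are declared outer, then their gradients can be chosen so that $B_{k+8}=B^*$. Moreover, for $k<i\le k+7$, we have $\|s_i\|=\Delta_i$, the sine of the angle between $s_i$ and $w$ is at most $\theta$, and

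$$\|B_i\|\le C_0\,\theta^{-1}\left(\|B_k\|+\|B^*\|+\alpha^{-7}\|s_k\|^{-1}\right), \tag{3.1}$$

where $C_0$ is an absolute constant.

**Proof** If $p$ is a unit vector with $|p^Tu_i|\ge1/2$, and $\kappa$ is any real number, then the choice $t_i=B_is_i+\kappa(p^Ts_i)p$ gives $B_{i+1}=B_i+\kappa pp^T$.

There are unit vectors $p_1,\ldots,p_6$ within $30^\circ$ of $w$ such that the matrices $p_jp_j^T$ are a basis of the symmetric matrices, because a quadratic form that vanishes on an open cone is zero. We take a rotated copy of one fixed configuration. Thus

$$B^*-B_k=\sum_{j=1}^6\kappa_jp_jp_j^T,$$

and $R=\|B_k\|+\sum_j|\kappa_j|$ is at most an absolute multiple of $\|B_k\|+\|B^*\|$.

Let $K=R+\theta^{-1}(R+\alpha^{-7}\|s_k\|^{-1})$. We add in turn the matrix $-Kww^T$, the six terms $\kappa_jp_jp_j^T$, and $Kww^T$. The first addition is possible by hypothesis. At each later stage, Lemma 3 applies with $C=0$ and $\|E\|\le R$, and (2.4) gives $\Delta_i\ge\alpha^7\|s_k\|$ by induction. The sine is therefore at most $\theta$, so $u_i$ is within $30^\circ$ of $\pm w$, and the next addition is possible too. The bound (3.1) follows from $\|B_i\|\le K+R$. $\square$

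Let $v$ be a unit vector and $b>0$. We say that a symmetric matrix $B$ has *type* $(v,b)$ if $Bv=0$ and $y^TBy\ge b\|y\|^2$ for all $y\in v^\perp$. We let $\mathcal U$ be the set of unit vectors whose three components all exceed $1/2$.

**Lemma 5** Let $x_k+s_k$ be outer, and let the sum of the components of $u_k$ exceed $0.9$. Let $v$ be a unit vector with nonnegative components, and let $b>0$. For either updating formula, a matrix of type $(v,b)$ can be produced by declaring at most seven further trial points outer. The further steps can be made to satisfy $\|s_i\|=\Delta_i$ and $u_i\in\mathcal U$, each of their trial points being different from all earlier outer points.

**Proof** Call $w\in\mathcal U$ *free* if the ray $\{x_k+\tau w:\tau>0\}$ contains no outer point of the first $k$ iterations. All but finitely many elements of $\mathcal U$ are free. The further steps will have free directions and strictly decreasing lengths, which gives the required distinctness.

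For the SR1 formula, choose a free $w$ so close to $(1,1,1)^T/\sqrt3$ that $w^Tu_k\ge1/2$. Then apply Lemma 4 with $B^*=b(I-vv^T)$ and a sufficiently small $\theta$.

For the symmetric Broyden formula, $B_{i+1}$ can be any symmetric matrix that has the same quadratic form as $B_i$ on $u_i^\perp$. If the unit vectors $u$ and $w$ are neither parallel nor orthogonal, we write $u=w\cos\psi+p\sin\psi$, where $p$ is a unit vector in $w^\perp$, and we define

$$S(u,w)=-ww^T+\tan^2\!\psi\;pp^T.$$

The quadratic form of $S(u,w)$ vanishes on $u^\perp$. Choose free vectors $w$ and $w'$ such that $w^Tu_k\neq0$ and $u_k,w,w'$ are linearly independent. We make the updates

$$B_{k+1}=B_k+K\,S(u_k,w),\qquad B_{k+2}=B_{k+1}+K'S(u_{k+1},w'), \tag{3.2}$$

fixing $K$ before $K'$. Lemma 3 and (2.4) show that the two steps reach the boundary for large $K$ and $K'$, that $u_{k+1}\to w$ as $K\to\infty$, and that $u_{k+2}=w'+O(1/K')$ as $K'\to\infty$.

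Let $m$ be a unit vector orthogonal to $u_{k+1}$ and $w'$. As $K\to\infty$, it tends, up to sign, to a vector that is orthogonal to $w$ and $w'$, and hence not to $u_k$. Therefore $m^TS(u_k,w)m$ has a positive limit. We fix $K$ so large that $m^TB_{k+1}m>b$ and $u_{k+1}$ is free and different from $w'$.

We claim that, for large $K'$, every unit vector $y\in u_{k+2}^\perp$ satisfies $y^TB_{k+2}y\ge b$. Letting $p'$ and $\psi'$ belong to $S(u_{k+1},w')$, and using $y^Tw'=O(1/K')$, we find

$$y^TB_{k+2}y=y^TB_{k+1}y+K'\tan^2\!\psi'\,(y^Tp')^2+O(1/K').$$

If this were less than $b$ along a sequence $K'\to\infty$, then $y^Tp'$ and $y^Tw'$ would tend to zero. A subsequence of the vectors $y$ would tend to $\pm m$, giving the contradiction $m^TB_{k+1}m\le b$. We fix $K'$ so that the claim holds and $u_{k+2}$ is free.

Now $v^Tu_{k+2}>0$, so we may define $\Pi=I-vu_{k+2}^T/(v^Tu_{k+2})$, the projection onto $u_{k+2}^\perp$ along $v$. The choice $B_{k+3}=\Pi^TB_{k+2}\Pi$ is available, because it preserves the quadratic form on $u_{k+2}^\perp$. It has type $(v,b)$, because $\Pi v=0$ and $\|\Pi y\|\ge\|y\|$ for $y\in v^\perp$. $\square$

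**Theorem 1** Let a method of Section 2 have an expanding radius rule and employ formula (2.6) or (2.7). Let $n=3$, and let $x_1$, $B_1$ and $\Delta_1$ be arbitrary. Then there is a bounded, infinitely differentiable function $F$ on $\mathcal R^3$ that satisfies (1.2), for which $\|g_k\|=1$ on every iteration.

**Proof** We take $x_1$ as origin and set $\eta=1$. After $s_1$ is known, we choose $e_1$ and $e_2$ so that $e_1^Ts_1\ge0$ and $e_2^Ts_1=0$. Let

$$d=\min[\|s_1\|,\bar\Delta],\qquad \omega=\min[1,\alpha^7d/20].$$

The iterations are divided into cycles. For the $j$-th cycle, let $e=e_2$ if $j$ is odd and $e=e_1$ if $j$ is even. The cycle begins with an outer trial point whose step has length at least $d$ and satisfies the hypothesis of Lemma 5. This is true of $s_1$.

We use that lemma to produce a matrix of type $(v,b)$, where $v=e\cos\vartheta+e_3\sin\vartheta$, with $\vartheta>0$ small and $b$ large. Then we declare the trial points inner, up to and including the first step whose length is at least $\bar\Delta$. We call these inner iterations a *run*.

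Suppose that $B_i$ has type $(v,b)$ for some $v$ with $e_3^Tv>0$. Then (2.1) gives $\sigma\,v^Ts_i=e_3^Tv>0$. Hence $\|s_i\|=\Delta_i$ and $v^Ts_i>0$, and the projection of $s_i$ on $v^\perp$ has length at most $1/b$. If the trial point is inner, then $\rho_i\ge1$, because $B_i\succeq0$. Further, $t_i=0$, which has the following consequences.

- Formula (2.6) gives $B_{i+1}=P_iB_iP_i$. This matrix has type $(u_i,\,b\,(v^Tu_i)^2)$, and $e_3^Tu_i>0$.
- In formula (2.7), the vector $r_i=-B_is_i$ is orthogonal to $v$, so $|r_i^Ts_i|\le\|r_i\|/b$. Thus $B_{i+1}=B_i$ if $b\Delta_i>1/c_1$.

The first radius of a run is at least $\alpha^8d$. By (2.3) and (2.4), therefore, the number of its steps is bounded, and its radii lie in a compact subinterval of $(0,\infty)$, independently of small $\vartheta$ and large $b$. It follows that the directions of the steps of the run, and of the step after it, tend to $e$ as $\vartheta\to0$ and $b\to\infty$. We choose $\vartheta$ and $b$ so that these steps satisfy

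$$\sum_i\big\|\,s_i-\|s_i\|\,e\,\big\|\le2^{-j}\omega. \tag{3.3}$$

The step after the run has length at least $\bar\Delta\ge d$, and its direction is within $1/20$ of $e$. It is therefore suitable for beginning the next cycle.

It remains to check the hypotheses of Lemma 2. Let $\mathcal S$ be the staircase path from the origin, in the plane $z=0$, whose $j$-th segment has the direction $e$ of the $j$-th cycle and the total length of the $j$-th run. Each segment has length at least $d$. By (3.3), every inner point is within $\omega$ of $\mathcal S$, and its height is in $[0,\omega]$.

For $j\ge2$, the first outer point of cycle $j$ is within $\omega$ of a point $q_j$ that is obtained by prolonging segment $j-1$ by a distance of at least $d$. We set $q_1=s_1$. The distance from $q_j$ to the first $j$ segments is at least $d$. Moreover, the component of $q_j$ in the direction of segment $j$ is smaller, by at least $d$, than that of every point of the later segments and of every later $q_i$. Thus the points $q_j$ are at distance at least $d$ from $\mathcal S$ and from each other.

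Every other outer point has height at least $\alpha^7d/2\ge10\,\omega$. Hence it differs from the first outer points of later cycles, and by Lemma 5 it differs from all earlier outer points.

The outer points are therefore distinct, and at distance at least $9\omega$ from the inner ones. They have no accumulation point, because the sum of the components of each outer point of cycle $j$ is at least $(j-1)d-2\omega$. Lemma 2 now provides $F$. The method reproduces our sequence when it is applied to this function, so $g_k=-e_3$ for all $k$. $\square$

## 4. Failures that persist under perturbations

The function of Theorem 1 is fitted to one sequence of iterations. In this section $F$ is given in advance, and the rule (2.5) is used. Long rejected steps supply large curvature to the model, and they alternate with very short successful steps that restore the radius.

**Theorem 2** Let $n=1$, let $B_{k+1}=t_k/s_k$, and let the rule (2.5) be used. If $\gamma\beta<1$, then the method terminates for every admissible $F$. If $\gamma\beta\ge1$, then it can fail on the strictly convex admissible function

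$$F(x)=-12x-7\log(1+x)-6\log(1-x),\qquad -1<x<1. \tag{4.1}$$

Specifically, there is $d_0>0$ such that all initial data with

$$-d_0<x_1<0,\qquad 13+|x_1|\le B_1\le13+\tfrac72|x_1|,\qquad\Delta_1\ge2 \tag{4.2}$$

give $x_k\to0$ and $F'(x_k)\to-13$, every trial point being in $(-1,1)$.

**Proof** Let $\gamma\beta<1$, and suppose that $|g_k|>\varepsilon$ for all $k$. If iteration $k-1$ is successful, then $|B_k|\le\Lambda$. If iteration $k$ is successful too, then the Cauchy decrease bound, inequality (2.6) of Powell (2010), gives

$$F(x_k)-F(x_{k+1})\ge\tfrac12\rho_*\varepsilon\min[\Delta_k,\varepsilon/\Lambda].$$

The left hand side tends to zero. Hence, for any $\delta>0$ and all large $k$, either $\Delta_k<\delta$ or one of these two iterations is unsuccessful. Thus $\Delta_{k+1}\le\max[\gamma\delta,\gamma\beta\Delta_{k-1}]$. It follows that $\Delta_k\to0$, which contradicts Lemma 1.

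Now let $\gamma\beta\ge1$. The function (4.1) is admissible, because its level sets are compact subintervals of $(-1,1)$. It satisfies

$$F'(x)=-13+13x-x^2+O(x^3).$$

Suppose that $x_k=-d$ with $d>0$ small, that $B_k=13+pd$ with $1\le p\le7/2$, and that $\Delta_k\ge2$. The following estimates are uniform in $p$.

The step is $s_k=-g_k/B_k=1+d-pd/13+O(d^2)$, so the trial point is $1-pd/13+O(d^2)$. It is feasible, and it is rejected because $F$ is large there. The term $6/(1-x)$ of $F'$ gives

$$B_{k+1}=\frac{78}{pd}\,(1+O(d)),\qquad s_{k+1}=\frac{pd}{6}\,(1+O(d)).$$

This step is inside the trust region, and $\rho_{k+1}=2+O(d)$. Therefore $\Delta_{k+2}=\gamma\beta\Delta_k\ge2$ and $x_{k+2}=-d'$, where

$$d'=d\,(1-p/6+O(d)).$$

The next secant slope is $B_{k+2}=13+d+d'+O(d^2)=13+p'd'$, where

$$p'=1+\frac{6}{6-p}+O(d). \tag{4.3}$$

Without its last term, this formula maps $[1,3.5]$ onto $[2.2,3.4]$. Hence, if $d_0$ is small and $d<d_0$, then $1\le p'\le7/2$ and $0<d'\le0.9\,d$. The result follows by induction. $\square$

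The data (4.2) include the exact second derivative $B_1=F''(x_1)=13+2|x_1|+O(x_1^2)$. The common choice $\gamma=2$, $\beta=1/2$ is covered, and then the radii are bounded. The example applies to the BFGS and DFP formulae too, since they also reduce to the secant slope.

In several variables the direction of the step changes between iterations. We do not need to follow it, because the trace of $B_k^{-1}$ controls the total length of the accepted steps.

**Theorem 3** Let $F(x)=\frac13\|x\|^3+G(x)$, $x\in\mathcal R^n$, where $G$ is any function with bounded continuous second derivatives. Let $\mathcal B$ be a closed ball, of radius $r$, on which $\nabla F$ is nonzero and $\nabla^2F$ is negative definite. Let formula (2.6) and the rule (2.5) be used, with $\gamma\beta>1$.

There is a constant $K$ such that, if $x_1$ is within $r/2$ of the centre of $\mathcal B$, and if $\Delta_1$ and all eigenvalues of $B_1$ exceed $K$, then $x_k$ converges to a point of $\mathcal B$. In particular, the method fails.

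**Proof** Constants in this proof depend only on $F$, $\mathcal B$ and the parameters of the method. Let $\Gamma$ bound $\|\nabla F\|$ on $\mathcal B$. Suppose that $A=B_k$ is positive definite, that $a=\operatorname{tr}A^{-1}\le1$, that $\Delta=\Delta_k$ exceeds a sufficiently large constant, and that the ball of radius $\Gamma a$ about $x_k$ is in $\mathcal B$. We show that iteration $k$ is successful, that iteration $k+1$ is rejected, and that $B_{k+2}$ is positive definite with

$$\operatorname{tr}B_{k+2}^{-1}\le\operatorname{tr}B_k^{-1}-\|s_k\|/\Gamma+C_1/\Delta_k \tag{4.4}$$

for a constant $C_1$.

The first step is $s_k=-A^{-1}g_k$, whose length is at most $\Gamma a$. The concavity of $F$ on $\mathcal B$ gives $\rho_k\ge2$.

Write $u=u_k$, and let $\nu_1\le\cdots\le\nu_{n-1}$ be the eigenvalues of the quadratic form of $A$ on $u^\perp$. They are at least one. The inverse of this restriction, extended by zero, is $A^{-1}-A^{-1}uu^TA^{-1}/(u^TA^{-1}u)$. Two applications of the Cauchy–Schwarz inequality give

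$$\sum_{i=1}^{n-1}\frac1{\nu_i}=a-\frac{\|A^{-1}u\|^2}{u^TA^{-1}u}\le a-\|A^{-1}u\|\le a-\frac1{\|Au\|}\le a-\frac{\|s_k\|}{\Gamma}. \tag{4.5}$$

The matrix $B_{k+1}=P_kAP_k+E_k$ has $\|E_k\|=O(1)$ and $u^TB_{k+1}u=u^Tt_k/\|s_k\|<0$. Its least eigenvalue $\lambda_1$ is therefore negative and $O(1)$. By interlacing, its other eigenvalues satisfy $\lambda_{i+1}\ge\nu_i\ge1$.

Let $q$ be a unit eigenvector for $\lambda_1$. By (2.1), the step $s_{k+1}$ has length $\gamma\Delta$, and its projection on $q^\perp$ has length at most $\Gamma$. Thus the angle $\varphi$ between $u'=u_{k+1}$ and $\pm q$ is $O(1/\Delta)$. A unit vector of $u'^\perp$ has a component of modulus at most $\sin\varphi$ along $q$, and its projection on $q^\perp$ has length at least $\cos\varphi$. By the minimax principle, the $i$-th eigenvalue of the quadratic form of $B_{k+1}$ on $u'^\perp$ is at least

$$\lambda_{i+1}\cos^2\varphi-|\lambda_1|\sin^2\varphi\ \ge\ \nu_i\,(1-O(\Delta^{-2})). \tag{4.6}$$

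The step $s_{k+1}$ is rejected, because $F(x)\to\infty$ as $\|x\|\to\infty$. Since the gradient of $\frac13\|x\|^3$ is $\|x\|x$, we have $t_{k+1}=(\gamma\Delta)^2u'+O(\Delta)$. Hence

$$B_{k+2}=P_{k+1}B_{k+1}P_{k+1}+\gamma\Delta\,u'u'^T+E',$$

where $\|E'\|=O(1)$ and $P_{k+1}E'P_{k+1}=0$. At a vector $\xi u'+y$ with $y\in u'^\perp$, the quadratic form of $E'$ is at least

$$-\|E'\|\,(\xi^2+2|\xi|\|y\|)\ \ge\ -\tfrac12\gamma\Delta\,\xi^2-O(\Delta^{-1})\|y\|^2.$$

By (4.6), therefore, $B_{k+2}$ is bounded below by a block diagonal matrix that has one eigenvalue $\gamma\Delta/2$, the others being at least $\nu_i(1-O(\Delta^{-1}))$. Together with (4.5) and $a\le1$, this proves positive definiteness and (4.4).

Each such pair of iterations multiplies the radius by $\gamma\beta$. We choose $K$ so large that $\Delta\ge K$ is sufficient above, and that

$$a^*=\frac nK+\frac{C_1}{K}\,\frac{\gamma\beta}{\gamma\beta-1}\le\min\Big[1,\frac r{2\Gamma}\Big].$$

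By induction, summing (4.4) gives

$$\Gamma\operatorname{tr}B_k^{-1}+\sum_{i<k}\|x_{i+1}-x_i\|\le\Gamma a^*\le r/2$$

for every odd $k$, and this inequality maintains the suppositions of the first paragraph. The path of the iterates has length at most $r/2$, so they converge in $\mathcal B$. $\square$

These functions are admissible, as they have continuous second derivatives and compact level sets. An instance is $F(x)=\frac13\|x\|^3-\frac12\|x\|^2$, with $\mathcal B$ any closed ball in the region $0<\|x\|<1/2$.

## 5. A doubly exponential number of iterations

Powell notes that his theorem gives termination of the safeguarded SR1 method whenever (1.3) holds. He also notes that his proof guarantees a reduction in $F$ only of magnitude $\varepsilon^2/j$ from the iterations $2^j\le k<2^{j+1}$, which corresponds to about $\exp(\exp(\varepsilon^{-2}))$ iterations. The lemmas of Section 3 show that this slowness can occur.

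**Theorem 4** Let formula (2.7) be used, let steps be accepted only if $\rho_k\ge\rho_*$, let $\Delta_1=\Delta_*$, and let $\Delta_{k+1}$ be the greatest value allowed by (2.3). There are a $3\times3$ matrix $B_1$ and positive constants $\Lambda$, $\mu$ and $c$, depending only on the parameters of the method, with the following property.

For every sufficiently small $\varepsilon>0$, there is an infinitely differentiable function on $\mathcal R^3$, satisfying $|F|\le2$ and (1.2), for which

$$\|B_k\|\le\mu k\quad\text{and}\quad\|g_k\|=2\varepsilon,\qquad 1\le k\le\exp(\exp(c\,\varepsilon^{-2})). \tag{5.1}$$

**Proof** We use inner and outer points with $\eta=2\varepsilon\le1$. Let $a=c_1\eta/(8\Delta_*)$, let $b_0$ be a large constant that is independent of $\eta$, and let $B_1=-b_0e_1e_1^T$.

Each cycle begins at an iteration $k$ that satisfies

$$\|s_k\|=\Delta_k=\Delta_*,\qquad |e_1^Ts_k|\ge\max[\,1/2,\ \beta^7/\sqrt2\,]\,\Delta_*. \tag{5.2}$$

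Lemma 3 gives this property for $k=1$. We apply Lemma 4 with $w=e_1$ and $\theta=1/2$ to obtain

$$B_{k+8}=b\,e_3e_3^T-a\,(vv^T+ve_3^T+e_3v^T),\qquad v=(\pm e_1+e_2)/\sqrt2. \tag{5.3}$$

The sign is chosen so that $(e_1^Tv)(e_1^Tx_k)\le0$, and $b\in[b_0k,2b_0k]$ is selected later. The subsequent trial points are inner, and the cycle ends with the first successful iteration.

We first analyse the steps given by the matrix (5.3). Let $\ell=\eta/\sqrt{ab}$, and let the radius $\Delta$ be in $[\beta\ell/2,\Delta_*]$. In (2.1) we have $\sigma\ge a$, so the step has length $\Delta$ and has the form $s=\xi v+\zeta e_3$, where

$$(\sigma-a)\xi=a\zeta,\qquad(b+\sigma)\zeta=\eta+a\xi. \tag{5.4}$$

As $\zeta$ is positive, so is $\xi$. From $a\xi\le\eta$ we find $\zeta\le2\eta/b$. Hence, for large $b_0$,

$$\zeta/\Delta\le4\beta^{-1}\sqrt{a/b}\le c_1/4.$$

It follows that $\xi\ge\zeta$, that $\sigma\le2a\le b$, and that $\zeta\ge\eta/(2b)$.

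At an inner trial point, the residual of formula (2.7) is $r=-\eta e_3+\sigma s$, and $\sigma\Delta\le c_1\eta/4$. Therefore $\|r\|\ge\eta/2$ and

$$|r^Ts|=|\sigma\Delta^2-\eta\zeta|\le c_1\eta\Delta/4<c_1\|r\|\Delta,$$

so the matrix is not updated. The ratio (2.2) is

$$\rho=\frac2{1+\sigma\Delta^2/(\eta\zeta)},\qquad\text{where}\qquad\frac{\Delta^2}{2\ell^2}\le\frac{\sigma\Delta^2}{\eta\zeta}\le\frac{4\Delta^2}{\ell^2}.$$

Thus success is certain if $\Delta\le\ell/2$, and it is possible only if

$$\Delta\le\frac{2\ell}{\sqrt{\rho_*}}\le\frac{h}{\sqrt k},\qquad h=\Big(\frac{32\Delta_*}{\rho_*c_1b_0}\Big)^{1/2}. \tag{5.5}$$

We let $b_0$ be so large that $h\le\min[\Delta_*/\gamma,\,(1-\beta)\beta^8\Delta_*/4]$. Then the radii of the inner iterations, which start at $\beta^8\Delta_*$, stay in the interval that we have analysed, and the success resets the radius to $\Delta_*$. The next step is given by the same matrix and has $\xi\ge\Delta_*-2/b_0$, so (5.2) holds again for large $b_0$. The bound (3.1) and the range of $b$ give $\|B_i\|\le\mu i$ on all iterations, with $\mu$ independent of $\eta$.

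Next we check that the points are separated. The choice of sign in (5.3) keeps $|e_1^Tx_k|\le h$. The first components of the steps to outer points have modulus at least $\beta^7\Delta_*/\sqrt2$, and those of the steps to inner points have modulus at most $\beta^8\Delta_*/\sqrt2$. The distance between the two kinds of points is therefore at least $(1-\beta)\beta^7\Delta_*/5$.

The outer points of one cycle have different distances from $x_k$. To keep those of different cycles distinct, we select $b$ so that the new iterate has two properties: its height differs from that of every outer point so far, and its distance from each of them is not among the numbers $\beta^i\Delta_*$, $0\le i\le7$.

This selection is possible. The new iterate lies on one of countably many circles that have centre $x_k$ and lie in a plane parallel to $v$ and $e_3$. No outer point so far has the height of $x_k$, by induction and because all steps have positive third components. Thus none of them lies on the common axis of the circles, and each forbidden plane or sphere meets each circle in at most two points. Equations (5.4) show that the step determines $b$, so only countably many values of $b$ are excluded.

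Finally, let cycle $j$ begin at iteration $k_j\ge j$. By (5.5),

$$k_{j+1}-k_j\ge1+\frac{\log k_j}{2\log(1/\beta)},$$

so $k_j$ is at least a constant multiple of $j\log j$. For $J\ge3$, the inner points of the first $J$ cycles therefore satisfy

$$0\le\eta z\le\sum_{j=1}^J\frac{2\eta^2}{b_0k_j}\le C_2\,\eta^2\log\log J,$$

where $C_2$ is independent of $\eta$. We stop after the greatest $J$ for which the right hand side is at most one. Lemma 2 provides $F$, with $\Lambda$ independent of $\varepsilon$. Each cycle has at least nine iterations, so (5.1) holds with $c=1/(4C_2)$. $\square$

If the method also suppresses any update that would give $\|B_{k+1}\|>\mu(k+1)$, then it belongs to Powell's range for every $F$, and the iterations above are unchanged. Hence no singly exponential bound is valid for the whole of that range.

## 6. Discussion

There is a simple remedy for the failures of the symmetric Broyden method. If the update is omitted whenever $F(x_k+s_k)>F(x_1)$, then every update uses two points of $\mathcal L$. Thus $\|B_{k+1}\|\le\|B_k\|+3\Lambda$, and Powell's theorem applies without any extension of (1.2). Byrd, Khalfan and Schnabel (1996) safeguard the SR1 updates at rejected points in their computations. Theorem 1 shows that, under (1.2) alone, no choice of expanding radius rule can replace a precaution of this kind.

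The level set in Theorem 1 is unbounded. For the symmetric Broyden method this is unavoidable when the radii are bounded and $F$ is twice continuously differentiable on $\mathcal R^n$, because a bounded level set would then confine the trial points to a compact set. Theorem 2 escapes this argument through a barrier, and Theorem 3 through unbounded radii.

Both of those examples depend on increasing the radius after a very short step. Suppose instead that every success gives $\Delta_{k+1}\le\max[\Delta_k,\gamma\|s_k\|]$. Then convergence of $x_k$, with infinitely many unsuccessful iterations, implies $\Delta_k\to0$. By Lemma 1, the symmetric Broyden method with such a rule cannot converge to a nonstationary point, although Theorem 1 still applies if the rule is expanding.

The alternation of long and short steps in Section 4 has a counterpart in root finding. Bedford and Frigge (2018) and Garijo and Jarque (2019) show that the plain secant iteration for a polynomial can be attracted, from an open set, to a cycle through a critical point and infinity. Theorems 2 and 3 show that a related effect survives the safeguards of a trust region method. Failures of quasi-Newton methods with line searches, such as that of Dai (2002), have a different mechanism.

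Our examples are consistent with recent positive results. Rieussec and Bastin (2026) treat many radius rules, assuming a growth condition on $B_k$. Diouane, Habiboullah, Khouna and Orban (2026) allow unbounded second derivatives, but their quasi-Newton matrices have limited memory and use only successful steps.

Our analysis assumes exact arithmetic and exact solutions of the subproblems. We have not decided whether Theorem 1 holds in two variables. Nor do we know whether failure from an open set of initial data is possible when $n\ge2$ and $\gamma\beta<1$.
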